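# First-Order Methods with Inexact Oracle: When Acceleration Does Not Accumulate Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Devolder, Glineur and Nesterov showed that a first-order method using a $(\delta,L,\mu)$-oracle cannot be both fast and robust. At the accelerated rate the error $\delta$ is multiplied by $\sqrt{L/\mu}$, while accuracy $O(\delta)$ costs about $L/\mu$ calls. We show that this conflict is governed by the deviation of the objective from a quadratic, and we determine it up to constant factors.

We attach to the objective a parameter $\Lambda\le L$, such that its second differences are quadratic up to $O(\delta)$ on balls of radius $\sqrt{\delta/\Lambda}$. For an $M$-Lipschitz Hessian, one can take $\Lambda=\min\{L,(M^2\delta)^{1/3}\}$. The oracle is unchanged: it is first-order and adversarial. For unconstrained problems, we prove that the deterministic complexity of reducing a gap $\Delta$ to $\epsilon\ge C\delta$ is
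$$\Theta\Big(\sqrt{\tfrac L\mu}\,\ln\tfrac\Delta\epsilon+\tfrac{\sqrt{L\Lambda}}{\mu}\,\tfrac\delta\epsilon\Big).$$

In particular, with a Lipschitz Hessian the accelerated rate can be kept down to accuracy $O(\delta)$ exactly when $M^2\delta=O(\mu^3)$. We also obtain the optimal complexity for $\mu=0$, and for all Hölder classes up to a Lipschitz third derivative.

## 1 Inexact oracle and $(\delta,\Lambda)$-quadratic functions

Let $E$ be a finite-dimensional Euclidean space and let $f:E\to\mathbb R$ be convex. Our problem is
$$f^*=\min_{x\in E}f(x),\tag{1.1}$$
and we assume that it has a solution $x^*$. For a positive definite operator $H$, we write $\|h\|_H=\langle Hh,h\rangle^{1/2}$ and $\|s\|_H^*=\langle H^{-1}s,s\rangle^{1/2}$. Unless stated otherwise, the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 1.1 Motivation and definition

**Definition 1** ([1]) Let $\delta>0$, $L>0$ and $0\le\mu\le L$. A $(\delta,L,\mu)$-oracle for $f$ answers a query $y$ with a pair $(\tilde f(y),g(y))$ such that
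$$\tfrac\mu2\|x-y\|^2\le f(x)-\tilde f(y)-\langle g(y),x-y\rangle\le\tfrac L2\|x-y\|^2+\delta\quad\forall x\in E.\tag{1.2}$$

Put $\kappa=L/\mu$. By [1], the gradient method halves the gap every $O(\kappa)$ calls until it reaches the level $\delta$. The fast gradient method needs only $O(\sqrt\kappa)$ calls, but its guarantee stops at $\sqrt\kappa\,\delta$. Theorem 8 of [1] shows that no method has both advantages.

That theorem is proved by presenting a nonsmooth function as a smooth one with an inexact oracle. In many applications, however, the objective is very regular and only its evaluation is inexact. We ask whether the conflict survives for such objectives. The oracle errors remain arbitrary: they may have norm of order $\sqrt{L\delta}$ and may change direction at every call.

We measure regularity through the second differences
$$S_x(h)=f(x+h)+f(x-h)-2f(x).$$

**Definition 2** Let $\Lambda\ge0$. The function $f$ is *$(\delta,\Lambda)$-quadratic* if for every $x\in E$ there is a self-adjoint operator $A_x\succeq0$ such that
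$$|S_x(h)-\langle A_xh,h\rangle|\le2\delta\quad\text{whenever }\Lambda\|h\|^2\le\delta.\tag{1.3}$$

No differentiability is required, and the methods have no access to $A_x$.

### 1.2 Properties

Let $f$ have a $(\delta,L,\mu)$-oracle.

- Taking $x=y$ in (1.2) gives $f(y)-\delta\le\tilde f(y)\le f(y)$. Hence
$$f(y+h)\ge f(y)+\langle g(y),h\rangle-\delta\quad\forall h\in E.\tag{1.4}$$
- Adding (1.2) for $x=y\pm h$ and using convexity, we get
$$\max\{0,\mu\|h\|^2-2\delta\}\le S_y(h)\le L\|h\|^2+2\delta.\tag{1.5}$$
- The lower bound in (1.5), used at the midpoint of $x$ and $x^*$, gives
$$\tfrac\mu4\|x-x^*\|^2\le f(x)-f^*+2\delta.\tag{1.6}$$
- By (1.5), $f$ is always $(\delta,L)$-quadratic, with $A_x=LI$. Increasing $\Lambda$ weakens (1.3), so we may assume $\Lambda\le L$.

### 1.3 Main result and earlier work

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $0\le\Lambda\le L$ and $\epsilon\ge C\delta$. Let $N$ be the least number of calls with which a deterministic method, given the parameters, finds an $\epsilon$-solution of (1.1) for every $(\delta,\Lambda)$-quadratic function, every $(\delta,L,\mu)$-oracle and every dimension.*

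1. *If $0<4\mu\le L$ and $f(x_0)-f^*\le\Delta$, where $\Delta\ge4\epsilon$, then*
$$N=\Theta\Big(\sqrt{\frac L\mu}\ln\frac\Delta\epsilon+\frac{\sqrt{L\Lambda}}\mu\,\frac\delta\epsilon\Big).\tag{1.7}$$
2. *If $\mu=0$ and $\|x_0-x^*\|\le R$, where $LR^2\ge32\epsilon$, then*
$$N=\Theta\Big(\sqrt{\frac{LR^2}\epsilon}+\frac{\sqrt{L\Lambda}\,R^2\delta}{\epsilon^2}\Big).\tag{1.8}$$

The closest results are those of [1, 2] and the intermediate gradient methods of [3, 4]. Up to a logarithmic factor, they give the case $\Lambda=L$. Recent performance estimation results [5] sharpen the analysis of inexactly smooth functions. We know of no earlier bound for the oracle (1.2) in which higher regularity of $f$ reduces the accumulation term.

Other error models behave differently. Errors of small norm do not accumulate under a boundedness assumption or a stopping rule [6, 7]. Applied to (1.2), those results give only accuracy of order $\sqrt{L\delta}\,R$. Relative errors slow acceleration down even on quadratics [8]. Conjugate gradients with a fixed perturbation of the data were studied in [9].

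We borrow several tools.

- Finite-difference Hessian products are standard in Newton–Krylov methods [10]. Lengthening the difference interval to overcome noise appears in [11].
- The gap between true and recursively updated residuals is a classical object [12, 13].
- Our outer scheme follows [3, 15], and the use of local subproblems is related to [16].
- The lower bound combines the two classical hard functions of [17].

The main new steps are the construction of a global lower model from local solves (Section 4.3) and the oracle of Section 7.

### 1.4 Paper structure

Section 2 gives examples. Section 3 solves Newton systems at the accelerated rate using only the inexact oracle. Section 4 builds a proximal step with error $O(\delta)$, and Section 5 accelerates it. Section 6 specializes the result to Hölder classes. Section 7 proves the lower bounds.

## 2 Examples of $(\delta,\Lambda)$-quadratic functions

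### 2.1 Functions with a higher level of smoothness

A convex quadratic is $(\delta,0)$-quadratic. More generally, let $\nu>1$ and $p=\lceil\nu\rceil$. Denote by $\mathcal F^\nu_M$ the class of convex functions such that
$$\|D^pf(x)-D^pf(y)\|\le M\|x-y\|^{\nu+1-p}\quad\forall x,y\in E.$$
Thus $\nu=2$ means a Lipschitz Hessian, and $\nu=3$ a Lipschitz third derivative.

Let $\nu\le3$. The odd terms of Taylor's formula cancel in $S_x(h)$, so
$$|S_x(h)-\langle\nabla^2f(x)h,h\rangle|\le M\|h\|^{1+\nu}.$$
Hence $f$ is $(\delta,\Lambda_\nu)$-quadratic, where
$$\Lambda_\nu=M^{\frac2{1+\nu}}\,\delta^{\frac{\nu-1}{\nu+1}}.\tag{2.1}$$
For $\nu\le1$, this expression is, up to a constant, the parameter $L$ that Theorem 3 of [1] assigns to a weakly smooth function. For $\nu>1$ it tends to zero with $\delta$.

### 2.2 Shifted points and saddle-point functions

Write $S^{1,1}_{\mu,L}$ for the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Evaluating such a function within distance $\rho$ of the query gives an $(O(L\rho^2),2L,\mu/2)$-oracle [1, Section 2.1]. Formula (2.1) applies however irregular the shifts are.

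Next let $f(x)=\max_u\{G(u)+\langle Bu,x\rangle\}$, where $G$ is smooth and $\mu_G$-strongly concave. Solving the inner problem to accuracy $\xi$ gives an oracle with $\delta=3\xi$ [1, Theorem 2]. Suppose that $\nabla^2G$ is $M_G$-Lipschitz. The maximizer $u_x$ is $(\|B\|/\mu_G)$-Lipschitz in $x$, and $\nabla^2f(x)=-B[\nabla^2G(u_x)]^{-1}B^T$. Therefore $f\in\mathcal F^2_M$ with $M=M_G\|B\|^3/\mu_G^3$.

## 3 Newton systems with $(\delta,L,\mu)$-oracle

In this section we fix a point $y$, an operator $A\succeq0$ and numbers $r,\lambda>0$ such that
$$|S_y(h)-\langle Ah,h\rangle|\le2\delta\ \text{ for }\|h\|\le r,\qquad\eta:=5\sqrt{\frac\delta{\lambda r^2}}\le\frac1{12}.\tag{3.1}$$
We put $H=A+\lambda I$.

### 3.1 Approximate products

Set $\hat H(0)=0$. For $v\ne0$, use two oracle calls to compute
$$\hat H(v)=\lambda v+\frac{\|v\|}r\big(g(y+h)-g(y-h)\big),\qquad h=\frac{r\,v}{2\|v\|}.$$

**Lemma 1** *We have $\lambda I\preceq H\preceq(L+2\lambda)I$ and $\|\hat H(v)-Hv\|_H^*\le\eta\sqrt\lambda\,\|v\|$.*

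*Proof.* By (1.5) and (3.1) on the sphere of radius $r$, we have $A\preceq(L+4\delta/r^2)I\preceq(L+\lambda)I$.

Let $s=g(y+h)-g(y-h)$. Adding (1.4) at the points $y\pm h$ gives
$$S_y(h+w)\ge S_y(h)+\langle s,w\rangle-2\delta.$$
For $\|w\|\le r/2$, it follows from (3.1) that
$$\langle s-2Ah,w\rangle\le\langle Aw,w\rangle+6\delta.$$
Every $w$ with $\|w\|_H^2=6\delta$ is admissible, since $6\delta/\lambda\le r^2/4$. Hence $\|s-2Ah\|_H^*\le2\sqrt{6\delta}\le5\sqrt\delta$. It remains to multiply by $\|v\|/r$. □

### 3.2 The method

We solve $Hd+b=0$ by the heavy-ball method [14], updating the residual recursively. Each new error is then proportional to the Euclidean length of a step, and these lengths have a bounded sum. Let
$$\alpha=\frac1{4(L+2\lambda)},\qquad\gamma=\frac12\sqrt{\alpha\lambda}.$$

**Algorithm 1** Linear solver

1. Set $d_0=v_0=0$ and $s_0=b$.
2. For $k=0,\dots,K-1$, compute
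$$v_{k+1}=(1-\gamma)v_k-\alpha s_k,\qquad d_{k+1}=d_k+v_{k+1},\qquad s_{k+1}=s_k+\hat H(v_{k+1}).$$

**Lemma 2** *We have $\|Hd_K+b\|_H^*\le\big(12\eta+\sqrt2\,e^{-\gamma K/4}\big)\|b\|_H^*$.*

*Proof.* Consider the quadratic form
$$V(w,v)=\alpha\langle Hw,w\rangle+\langle(\gamma I-\alpha H)w,v\rangle+(1-\gamma)\|v\|^2.$$
Each eigenvalue $t$ of $\alpha H$ lies in $[4\gamma^2,1/4]$, so $|\gamma-t|\le\sqrt t/2$. Since $\gamma\le1/4$, we obtain
$$V(w,v)\ge\tfrac12\big(\alpha\|w\|_H^2+\|v\|^2\big).\tag{3.2}$$
In particular, $\sqrt V$ is a norm.

If $v^+=(1-\gamma)v-\alpha Hw$ and $w^+=w+v^+$, then
$$V(w^+,v^+)=(1-\gamma)V(w,v).\tag{3.3}$$
To see this in one eigendirection, put $w^-=w-v$ and $a=2-\gamma-t$. Then $w^+=aw-(1-\gamma)w^-$, and
$$V(w,v)=w^2-aww^-+(1-\gamma)(w^-)^2=w^2-w^+w^-.$$
Likewise, $V(w^+,v^+)=(w^+)^2-aw^+w+(1-\gamma)w^2=(1-\gamma)(w^2-w^+w^-)$.

Now let $w_k=H^{-1}s_k$ and $N_k=V(w_k,v_k)^{1/2}$, so that $N_0=\sqrt\alpha\|b\|_H^*$. By Lemma 1,
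$$w_{k+1}=w_k+v_{k+1}+\xi_k,\qquad\|\xi_k\|_H\le\eta\sqrt\lambda\|v_{k+1}\|.$$
Relations (3.2) and (3.3) give $\|v_{k+1}\|\le\sqrt2N_k$. Therefore $V(\xi_k,0)^{1/2}=\sqrt\alpha\|\xi_k\|_H\le3\eta\gamma N_k$. By the triangle inequality,
$$N_{k+1}\le(1-\gamma/2+3\eta\gamma)N_k\le(1-\gamma/4)N_k.$$
Consequently $\sum_k\|\xi_k\|_H\le12\eta\|b\|_H^*$ and $\|w_K\|_H\le\sqrt2e^{-\gamma K/4}\|b\|_H^*$. We conclude from the identity $d_K+H^{-1}b=w_K-\sum_{k<K}\xi_k$. □

### 3.3 A first consequence: small oracle errors

For a fixed function and small $\delta$, one Newton step already removes the accumulated error.

**Theorem 2** *Let $\mu>0$ and $\theta\in(0,1)$. There is a method, depending only on $\delta,L,\mu,\Delta,\theta$, with the following property. Let $f\in S^{1,1}_{\mu,L}$ be twice differentiable at $x^*$, with $f(x_0)-f^*\le\Delta$. Then for all sufficiently small $\delta$ and every $(\delta,L,\mu)$-oracle, the method reaches accuracy $(1+\theta)\delta$ in $O(\sqrt\kappa\ln(\Delta/\delta))$ calls.*

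*Proof.* By Theorem 7 of [1], $k$ steps of the fast gradient method leave a gap of at most $\kappa\Delta e^{-k/(2\sqrt\kappa)}+(1+\sqrt\kappa)\delta$. So $O(\sqrt\kappa\ln(\kappa\Delta/\delta))$ calls give a point $y$ with gap at most $3\sqrt\kappa\delta$.

Put $H=\nabla^2f(x^*)$, $\eta=\theta/(288\kappa^{1/4})$ and $r=(5/\eta)\sqrt{\delta/\mu}$. All points used below lie within a fixed multiple of $\sqrt\delta$ from $x^*$. On this region, $f(x)=f^*+\frac12\|x-x^*\|_H^2+o(\delta)$ uniformly.

Let $e=g(y)-H(y-x^*)$. Applying (1.4) with $\|h\|_H^2=2\delta$ gives $\|e\|_H^*\le(1+o(1))\sqrt{2\delta}$. Hence $\|g(y)\|_H^*\le3\kappa^{1/4}\sqrt{2\delta}$ for small $\delta$.

The convex function $f-\frac\mu2\|\cdot\|^2$ inherits a $(\delta,L,0)$-oracle. For small $\delta$, it satisfies (3.1) with $A=H-\mu I$ and $\lambda=\mu$. Run Algorithm 1 for it with $b=g(y)$. After $O(\sqrt\kappa\ln(2\kappa/\theta))$ steps, the factor in Lemma 2 is at most $24\eta$, and so
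$$\|y+d_K-x^*\|_H\le\|e\|_H^*+24\eta\|g(y)\|_H^*\le(1+\theta/4+o(1))\sqrt{2\delta}.$$
Thus $f(y+d_K)-f^*\le(1+\theta)\delta$ for small $\delta$. □

**Remark 1** The differentiability assumption is generic. For any $f\in S^{1,1}_{\mu,L}$, the map $\nabla f$ is a Lipschitz bijection and is differentiable almost everywhere. Theorem 2 therefore applies to $f-\langle c,\cdot\rangle$ for almost every $c$.

## 4 Proximal step with $(\delta,L,\mu)$-oracle

We now treat arbitrary $\delta$. In this section $f$ is $(\delta,\Lambda)$-quadratic, and
$$\Lambda r^2\le\delta,\qquad\lambda r^2\ge c_0\delta.\tag{4.1}$$
Here $c_0\ge250000$ is an absolute constant. It is chosen large in terms of the constants $c_1,c_2$ below, which do not depend on it.

Condition (3.1) now holds at every $y$, with $A=A_y$ and $\eta\le1/100$. Let $\mathrm{Solve}(y,\lambda,b)$ be the output $d$ of Algorithm 1 with $K=\lceil10/\gamma\rceil$. It costs $O(\sqrt{1+L/\lambda})$ calls and satisfies
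$$\|Hd+b\|_H^*\le\tfrac14\|b\|_H^*,\qquad\|d\|_H\le\tfrac54\|b\|_H^*,\qquad H=A_y+\lambda I.\tag{4.2}$$

### 4.1 Local model

Definition 2 controls only the even part of $f$ around a point. Convexity then controls the odd part.

**Lemma 3** *There are absolute constants $c_1,c_2\ge1$ with the following property. Let $A=A_y$, $H=A+\lambda I$ and $g=g(y)$. If $\|h\|\le r$, then*
$$\big|f(y+h)-f(y)-\langle g,h\rangle-\tfrac12\langle Ah,h\rangle\big|\le\tfrac1{1600}\langle Ah,h\rangle+c_1\delta.\tag{4.3}$$
*If $\|h\|_H\le r\sqrt\lambda/2$, then*
$$\|g(y+h)-g-Ah\|_H^*\le\tfrac1{10}\|h\|_H+c_2\sqrt\delta.\tag{4.4}$$

*Proof.* Let $n=1600$, $u=h/n$ and $a_j=S_{y+ju}(u)\ge0$ for $j\in\mathbb Z$. We have the identity $S_{y+ju}(2u)=a_{j-1}+2a_j+a_{j+1}$. Applying (1.3) at $y+ju$ to $u$ and to $2u$ yields
$$|a_{j-1}-2a_j+a_{j+1}|\le10\delta.$$
Hence $a_j=a_0+j(a_1-a_0)+O(\delta)$ for $|j|\le n^2$. Since $a_{\pm n^2}\ge0$, we get $|a_1-a_0|\le a_0/n^2+O(\delta)$. Thus $|a_j-a_0|\le a_0/n+O(\delta)$ for $0\le j\le n$.

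By (1.4) for $\pm u$, the number $f(y+u)-f(y)-\langle g,u\rangle$ lies in $[-\delta,a_0+\delta]$. Insert these estimates into the identity
$$f(y+h)-f(y)=n\big(f(y+u)-f(y)\big)+\sum_{j=1}^{n-1}(n-j)a_j.$$
We find that $f(y+h)-f(y)-\langle g,h\rangle$ differs from $n^2a_0/2$ by at most $na_0+O(\delta)$. Since $n^2a_0=\langle Ah,h\rangle+O(\delta)$, this proves (4.3).

For (4.4), take any $w$ with $\|w\|_H=\|h\|_H/40+\sqrt\delta$. Then $\|h\|\le r$ and $\|h+w\|\le r$. Use (1.4) at $y+h$, and (4.3) for $h$ and $h+w$:
$$\begin{aligned}\langle g(y+h)-g-Ah,w\rangle&\le\tfrac12\|w\|_H^2+\tfrac1{1600}\big(\|h\|_H^2+\|h+w\|_H^2\big)+(2c_1+1)\delta\\&\le3\|w\|_H^2+(2c_1+1)\sqrt\delta\,\|w\|_H.\end{aligned}$$
Dividing by $\|w\|_H$ gives (4.4) with $c_2=2c_1+4$. □

### 4.2 Computing the proximal point

Fix $x$. Let $F=f+\frac\lambda2\|\cdot-x\|^2$ and $F^*=\min F$.

**Algorithm 2** Damped Newton method with parameter $\lambda$, started at $y$

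1. Compute $b=g(y)+\lambda(y-x)$, $d=\mathrm{Solve}(y,\lambda,b)$ and $\sigma=-\langle b,d\rangle$.
2. If $\sigma\le20c_1\delta$, stop.
3. Replace $y$ by $y+td$, where $t=\frac15\min\{1,\lambda r^2/\sigma\}$, and return to step 1.

**Lemma 4** *Started at $y_0$, Algorithm 2 stops after*
$$O\Big(\frac{F(y_0)-F^*}{\lambda r^2}+\ln\frac{\lambda r^2}\delta\Big)$$
*iterations. At termination, $F(y)-F^*\le61c_1\delta$ and $(\|b\|_H^*)^2\le27c_1\delta$.*

*Proof.* By (4.2), $(\|b\|_H^*)^2\le\frac43\sigma$ and $\|d\|_H^2\le\frac{25}{12}\sigma$. By (4.3), for $\|h\|\le r$,
$$\tfrac14\|h\|_H^2-c_1\delta\le F(y+h)-F(y)-\langle b,h\rangle\le\|h\|_H^2+c_1\delta.\tag{4.5}$$

On the ellipsoid $\|h\|_H^2\le\lambda r^2$, the left inequality gives
$$F(y+h)-F(y)\ge\tfrac18\|h\|_H^2-3\sigma-c_1\delta.$$
If $3\sigma+c_1\delta<\lambda r^2/8$, this is positive on the boundary, and by convexity the minimum of $F$ is attained inside. In every case,
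$$\min\{F(y)-F^*,\lambda r^2/8\}\le3\sigma+c_1\delta.\tag{4.6}$$
For $c_0>488c_1$, the claims at termination follow.

Now let $\sigma>20c_1\delta$. We have $\lambda\|td\|^2\le\frac{25}{12}t^2\sigma\le\lambda r^2$. By the right inequality in (4.5), the step decreases $F$ by at least
$$t\sigma/2-c_1\delta\ge\tfrac1{20}\min\{\sigma,\lambda r^2\}.$$
This is at least $c_1\delta$. By (4.6), it is also at least $\frac1{80}\min\{F(y)-F^*,\lambda r^2/8\}$. So the gap drops by $\lambda r^2/640$ per step until it is below $\lambda r^2/8$. It then decreases geometrically, and no step is taken once it is below $c_1\delta$. □

### 4.3 Computing a global lower model

An accurate proximal point is not enough for an outer method. The vector $\lambda(x-y)$ may differ from a subgradient by $\sqrt{\lambda\delta}$, which produces an error much larger than $\delta$ at a distant solution. The vector $g(y)$ gives a globally valid lower model, but its error may have the much larger norm $\sqrt{L\delta}$.

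We obtain both properties from a convex combination of oracle answers with geometrically decreasing weights. Each new query is placed so that its answer cancels the error left by the previous ones. The finite differences serve only to choose these queries.

Let $\lambda r^2=c_0\delta$ and $\lambda_i=2^i\lambda$. Let $I\ge0$ be the least integer with $\lambda_I\ge L$. The radius $r$ is the same at all levels $i$.

**Algorithm 3** Proximal step at $x$

1. Set $y=x$. For $i=I,I-1,\dots,0$, update $y$ by Algorithm 2 with parameter $\lambda_i$.
2. Let $g_0=g(y)$ and $b_0=g_0+\lambda(y-x)$ be the vectors of the last Newton iteration.
3. For $i=0,\dots,I-1$, compute
$$d_i=\mathrm{Solve}(y,\lambda_i,b_i),\qquad g_{i+1}=g(y+2d_i),$$
$$b_{i+1}=2(b_i+\lambda_id_i)+g_{i+1}+\lambda(y-x).$$
4. Return $y$ and $s=\sum_{i=0}^I2^{-i}g_i\big/\sum_{i=0}^I2^{-i}$.

**Theorem 3** *There is an absolute constant $c_3\ge1$ such that, with $\delta'=c_3\delta$, the output of Algorithm 3 satisfies*
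$$f(u)\ge f(y)+\langle s,u-x\rangle+\frac3{4\lambda}\|s\|^2-\delta'\quad\forall u\in E.\tag{4.7}$$
*The number of oracle calls is $O\big(\sqrt{1+L/\lambda}\,\big(1+\|s\|^2/(\lambda\delta)\big)\big)$.*

*Proof.* Let $A=A_y$ at the final point $y$. Put $H_i=A+\lambda_i\mathrm{Id}$ and $\beta_i=\|b_i\|_{H_i}^*$.

*The residuals stay bounded.* We show by induction that $\beta_i\le\bar\beta:=4(\sqrt{27c_1}+c_2)\sqrt\delta$. Lemma 4 gives $\beta_0\le\sqrt{27c_1\delta}$. Assume that $\beta_i\le\bar\beta$. For $c_0$ large, $\|2d_i\|_{H_i}\le\frac52\bar\beta\le r\sqrt{\lambda_i}/2$. By (4.4), the vector $e_i=g_{i+1}-g_0-2Ad_i$ then satisfies
$$\|e_i\|_{H_i}^*\le\beta_i/4+c_2\sqrt\delta.$$
The recurrence can be written as
$$b_{i+1}=2(b_i+H_id_i)+b_0+e_i.$$
Since $H_{i+1}\succeq H_i\succeq H_0$, inequality (4.2) yields $\beta_{i+1}\le\frac34\beta_i+\beta_0+c_2\sqrt\delta\le\bar\beta$.

*The vector $s$ gives a global lower model.* Put $h=2d_i$. Using (1.4) first at $y+h$ and then at $y$, we obtain
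$$f(u)\ge f(y)+\langle g_{i+1},u-y\rangle-\langle Ah+e_i,h\rangle-2\delta.$$
Both $\|h\|_{H_i}$ and $\|e_i\|_{H_i}^*$ are $O(\sqrt\delta)$, so $\langle Ah+e_i,h\rangle=O(\delta)$. Averaging these inequalities together with (1.4) for $g_0$ gives
$$f(u)\ge f(y)+\langle s,u-y\rangle-O(\delta)\quad\forall u\in E.\tag{4.8}$$

*The vector $s$ is close to $\lambda(x-y)$.* Multiply the recurrence in step 3 by $2^{-i-1}$ and sum:
$$\sum_{i=0}^I2^{-i}\big(g_i+\lambda(y-x)\big)=2^{-I}b_I-\lambda\sum_{i<I}d_i.$$
By Lemma 1, $\|b_I\|\le\sqrt{3\lambda_I}\,\bar\beta$. By (4.2), $\|d_i\|\le\frac54\bar\beta/\sqrt{\lambda_i}$. Hence $e:=s+\lambda(y-x)$ has norm $O(\sqrt{\lambda\delta})$, and
$$\langle s,x-y\rangle=\frac{\|s\|^2-\langle s,e\rangle}\lambda\ge\frac3{4\lambda}\|s\|^2-\frac{\|e\|^2}\lambda.$$
Together with (4.8), this proves (4.7).

*Number of calls.* A solve at level $i$ costs $O(2^{-i/2}\sqrt{1+L/\lambda})$ calls, because $\lambda_i<2L$ whenever $I\ge1$. So step 3 costs $O(\sqrt{1+L/\lambda})$.

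For step 1, let $p_i$ minimize $F_i=f+\frac{\lambda_i}2\|\cdot-x\|^2$, and put $\rho=\|p_0-x\|$. Adding $F_0(p_0)\le F_0(p_i)$ and $F_i(p_i)\le F_i(p_0)$ shows that $\|p_i-x\|\le\rho$. At level $I$, by (1.5), the initial gap is at most
$$F_I(x)+F_I(2p_I-x)-2F_I(p_I)\le2\lambda_I\rho^2+2\delta.$$
At a level $i<I$, the starting point $y'$ satisfies
$$F_i(y')\le F_{i+1}(y')\le F_{i+1}(p_i)+61c_1\delta\le F_i(p_i)+\tfrac12\lambda_i\rho^2+61c_1\delta.$$
By Lemma 4, level $i$ takes $O(1+i+\rho^2/r^2)$ iterations. Summing over $i$, step 1 costs $O(\sqrt{1+L/\lambda}\,(1+\rho^2/r^2))$ calls.

Finally, $\frac\lambda2\|y-p_0\|^2\le61c_1\delta$ and $\lambda\|y-x\|\le\|s\|+\|e\|$. Therefore $\rho^2/r^2=O(1+\|s\|^2/(\lambda\delta))$. □

**Remark 2** By (1.2), the ordinary gradient step $s=g(x)$, $y=x-s/(2L)$ satisfies (4.7) with $\lambda=2L$. It uses one call.

## 5 Fast method with $(\delta,L,\mu)$-oracle

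### 5.1 The method

The method consists of stages, each of which halves a bound $\Gamma$ on the gap. A stage receives points $y_0,z_0$ and numbers $\Gamma,R$ such that
$$f(y_0)-f^*\le\Gamma,\qquad\|z_0-x^*\|\le R,\qquad\Gamma\ge4\delta',\qquad\bar\mu:=\Gamma/R^2\le2L.$$
There are two cases.

- **A)** If $4\delta'/\Gamma\le\sqrt{\bar\mu/(2L)}$, take $\tau=\sqrt{\bar\mu/(2L)}$ and $\lambda=2L$. Use the step of Remark 2.
- **B)** Otherwise, take $\tau=4\delta'/\Gamma$ and $\lambda=\max\{\bar\mu/\tau^2,c_0\Lambda\}$. Use Algorithm 3 with $r=\sqrt{c_0\delta/\lambda}$, which satisfies (4.1).

In both cases,
$$\tau\le1,\qquad\tau^2\lambda\ge\bar\mu,\qquad\delta'\le\tau\Gamma/4,\qquad\lambda\le c_0L.\tag{5.1}$$

**Algorithm 4** One stage

1. Set $n=\lceil6\tau\lambda/\bar\mu\rceil$.
2. For $k=0,\dots,n-1$:
   - set $x_k=(1-\tau)y_k+\tau z_k$;
   - obtain $(y_{k+1},s_k)$ from the chosen step at $x_k$;
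   - set $z_{k+1}=z_k-s_k/(\tau\lambda)$.
3. Return $\bar y=\frac1n\sum_{k=1}^ny_k$.

### 5.2 Convergence rate

**Lemma 5** *The output satisfies $f(\bar y)-f^*\le\Gamma/2$. The number of calls is*
$$O\Big(\frac{\tau\sqrt{L\lambda}}{\bar\mu}\Big)=O\Big(\sqrt{\frac L{\bar\mu}}+\frac{\sqrt{L\Lambda}}{\bar\mu}\,\frac\delta\Gamma\Big).$$

*Proof.* Let $\Delta_k=f(y_k)-f^*$ and $R_k=\|z_k-x^*\|$. Apply (4.7) with $u=(1-\tau)y_k+\tau x^*$. Use convexity and the identity
$$\tau\langle s_k,z_k-x^*\rangle=\frac{\tau^2\lambda}2(R_k^2-R_{k+1}^2)+\frac{\|s_k\|^2}{2\lambda}.$$
We obtain
$$\Delta_{k+1}+\frac{\|s_k\|^2}{4\lambda}\le(1-\tau)\Delta_k+\frac{\tau^2\lambda}2(R_k^2-R_{k+1}^2)+\delta'.$$
By (5.1), $\Gamma+\tau^2\lambda R^2/2\le\frac32\Gamma\tau^2\lambda/\bar\mu\le\tau n\Gamma/4$. Summation therefore gives
$$\tau\sum_{k=1}^n\Delta_k+\sum_{k<n}\frac{\|s_k\|^2}{4\lambda}\le\Gamma+\frac{\tau^2\lambda R^2}2+n\delta'\le\frac{\tau n\Gamma}2.\tag{5.2}$$
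The bound on $f(\bar y)$ follows by convexity.

Since $\tau\lambda/\bar\mu\ge1$, we have $n=O(\tau\lambda/\bar\mu)$. In case A the stage uses $n$ calls. In case B, $\tau\Gamma=4\delta'$, so (5.2) gives $\sum_k\|s_k\|^2/(\lambda\delta)=O(n)$. By Theorem 3 and $\lambda\le c_0L$, the stage then uses $O(n\sqrt{L/\lambda})$ calls. Substituting $\tau$ and $\lambda$ finishes the proof. □

**Theorem 4** *The upper bounds in Theorem 1 hold with $C=4c_3$.*

*Proof.* We run stages while $\Gamma>\epsilon$. After each one, we halve $\Gamma$ and take the output as the next $y_0$. The first $y_0$ is the starting point.

If $\mu>0$, begin with $\Gamma=\Delta$. In each stage take $z_0=y_0$ and $R^2=8\Gamma/\mu$, which is valid by (1.6). Then $\bar\mu=\mu/8$, and the costs in Lemma 5 sum to (1.7).

If $\mu=0$, keep $R$ fixed and let $z_0$ be the starting point in every stage. By (1.5) at $x^*$, the initial gap is at most $LR^2+2\delta$, so we can begin with $\Gamma=2LR^2$. Both terms in Lemma 5 now form geometric series, and their sums give (1.8). □

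### 5.3 Unknown regularity: accuracy reachable at the fast rate

**Theorem 5** *Let $\mu>0$ and $f(x_0)-f^*\le\Delta$, where $\Delta\ge2\delta$. There is a method that uses only $\delta,L,\mu,\Delta$, makes $O(\sqrt\kappa\ln(\Delta/\delta))$ calls, and returns a point $\hat x$ with*
$$f(\hat x)-f^*=O\Big(\Big(1+\sqrt{\Lambda/\mu}\Big)\delta\Big)$$
*for every $\Lambda$ such that $f$ is $(\delta,\Lambda)$-quadratic.*

*Proof.* Run the stages for $\mu>0$ while $\Gamma\ge4\delta'$, but take $\lambda=\bar\mu/\tau^2$ in case B. If $\lambda\ge c_0\Lambda$, Lemma 5 applies and bounds the cost by $O(\sqrt\kappa)$. Interrupt any stage that exceeds this bound, and let it return its input.

Since $\lambda=\mu\Gamma^2/(128\delta'^2)$ in case B, every stage succeeds until $\Gamma=O((1+\sqrt{\Lambda/\mu})\delta)$. Among the starting point and all stage outputs, return the one with the smallest value of $\tilde f$. This selection loses at most $\delta$. □

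Thus the factor $1+\sqrt{L/\mu}$ in Theorem 7 of [1] is replaced by $O(1+\sqrt{\Lambda/\mu})$, with no knowledge of $\Lambda$.

## 6 Complexity for different levels of smoothness

Section 2.1, Theorem 4 and the lower bound of the next section give the following result.

**Theorem 6** *Let $1<\nu\le3$. Under the parameter conditions of Theorem 1, the complexity of the class $\mathcal F^\nu_M$ with a $(\delta,L,\mu)$-oracle is given by (1.7) and (1.8) with $\Lambda=\min\{L,\Lambda_\nu\}$, up to factors depending only on $\nu$.*

For $\mu>0$ and target accuracy $C\delta$, the cost is $\sqrt\kappa\ln(\Delta/\delta)$ plus the term below, which is always capped at $L/\mu$.

| Objective | Additional calls | This term is $O(\sqrt\kappa)$ if |
|---|---|---|
| no further assumption | $L/\mu$ | $\kappa=O(1)$ |
| $M$-Lipschitz Hessian | $L^{1/2}M^{1/3}\delta^{1/6}/\mu$ | $\delta=O(\mu^3/M^2)$ |
| $M$-Lipschitz third derivative | $L^{1/2}M^{1/4}\delta^{1/4}/\mu$ | $\delta=O(\mu^2/M)$ |
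| quadratic | $0$ | always |

**Remark 3** These thresholds are sharp. Passing from gap $4C\delta$ to gap $C\delta$ costs $\Theta(\sqrt\kappa(1+\sqrt{\Lambda/\mu}))$ calls. This is the accelerated cost if and only if $\Lambda=O(\mu)$.

## 7 Lower bound on error accumulation

Our hard function is a smoothed maximum of block averages, plus a quadratic chain running through all coordinates. Long blocks make the maximum very smooth. The chain lets the oracle replace the gradient of a block average by a single coordinate vector, at a cost of $O(\delta)$. A method must then discover the coordinates one by one.

We first need a smoothing of the maximum with dimension-free constants.

**Lemma 6** *For all integers $p,J\ge1$, there is a convex function $\varphi\in C^{p+1}(\mathbb R^J)$ such that*
$$\max_iz_i\le\varphi(z)\le\max_iz_i+1,\qquad\|D^k\varphi(z)\|\le C_p\quad(1\le k\le p+1),$$
*where $C_p$ depends only on $p$.*

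*Proof.* Let $\pi$ be the probability density proportional to $(1-t^2)_+^{2p}$. Put $P(\xi)=\prod_i\pi(\xi_i)$ and
$$\varphi(z)=\int\max_i(z_i+\xi_i)\,P(\xi)\,d\xi.$$
Convexity and the two-sided estimate hold because $\pi$ is even and supported on $[-1,1]$.

Let $\|h\|=1$ and $0\le j\le p$. Place one derivative on the maximum, which is 1-Lipschitz, and $j$ derivatives on $P$. This gives
$$|D^{j+1}\varphi(z)[h]^{j+1}|\le\int|D^jP[h]^j|\le\Big(\int_{P>0}\frac{(D^jP[h]^j)^2}P\Big)^{1/2}.$$
By the Leibniz rule, the last integral is $(j!)^2$ times the coefficient of $s^jt^j$ in
$$\prod_{i=1}^J\Big(1+\sum_{a,b=1}^jc_{ab}\,h_i^{a+b}s^at^b\Big),\qquad c_{ab}=\frac1{a!\,b!}\int_{-1}^1\frac{\pi^{(a)}\pi^{(b)}}\pi.$$
The $c_{ab}$ are finite because $a+b\le2p$. Terms in which exactly one of $a,b$ is zero vanish, since $\int\pi^{(a)}=0$ for $a\ge1$.

As $\sum_i|h_i|^{a+b}\le1$, the product is dominated coefficientwise by $\exp(\sum|c_{ab}|s^at^b)$, which does not depend on $J$. Polarization completes the proof. □

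**Theorem 7** *Let $\nu>1$, $M>0$, $0<4\mu\le L$ and $\delta\le\epsilon\le\Delta/4$. Put $\Lambda=\min\{L,\Lambda_\nu\}$, with $\Lambda_\nu$ as in (2.1). In sufficiently large dimension, every deterministic method needs at least*
$$c_\nu\Big(\sqrt\kappa\ln\frac\Delta\epsilon+\frac{\sqrt{L\Lambda}}\mu\,\frac\delta\epsilon\Big)$$
*calls to find an $\epsilon$-solution, for some $f\in S^{1,1}_{\mu,L}\cap\mathcal F^\nu_M$ with initial gap at most $\Delta$ and some $(\delta,L,\mu)$-oracle. The constant $c_\nu>0$ depends only on $\nu$.*

*Proof.* Let the starting point be $0$. For orthonormal vectors $u_1,\dots,u_T$, write $x_j=\langle u_j,x\rangle$. Let $k(x)$ be the last index with $x_j\ne0$, or $0$ if there is none. Put
$$q(x)=\frac L{32}\sum_{j<T}(x_{j+1}-x_j)^2\le\frac L8\|x\|^2.$$

In both constructions below, the answer at $y$ depends only on $y$ and $u_1,\dots,u_{k(y)+1}$. We can therefore use a resisting oracle in dimension $2T$. When the $t$-th query arrives, choose $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ and to all queries so far. Treat the output as a last query, and choose the remaining vectors in the same way. After $N<T$ calls, the output $\hat x$ satisfies $k(\hat x)\le N$.

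*The first term.* This part is classical [17]. Let $\zeta\in(0,1)$ solve $L(1-\zeta)^2=16\mu\zeta$. Then $\ln(1/\zeta)\le\zeta^{-1/2}-\zeta^{1/2}=4/\sqrt\kappa$. Use the exact oracle for
$$f(x)=q(x)+\tfrac L{32}(1-\zeta)x_T^2+\tfrac\mu2\|x\|^2-ax_1,$$
with $a$ chosen so that the initial gap is $\Delta$. The optimality conditions show that $x_j^*$ is proportional to $\zeta^j$.

Consider the terms of the quadratic part that involve only coordinates $j\ge k$. By the optimality conditions for $j>k$, their value at $x^*$ is
$$\tfrac12\big(\tfrac L{16}(1-\zeta)+\mu\big)(x_k^*)^2=\zeta^{2(k-1)}\Delta.$$
The gap at $\hat x$ is the quadratic part evaluated at $\hat x-x^*$, so it is at least $\zeta^{2N}\Delta$. Hence $N\ge\frac18\sqrt\kappa\ln(\Delta/\epsilon)$ is necessary.

*The function for the second term.* Let $m=\lceil K_\nu\sqrt{L/\Lambda}\,\rceil$, where $K_\nu\ge1$ is fixed below. Put
$$G^2=\frac{L\delta}{64m},\qquad X=\frac{G^2}{\mu\epsilon},\qquad J=\Big\lfloor\frac X{4m}\Big\rfloor,\qquad T=mJ.$$
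Up to a factor depending on $\nu$, $X$ is the second term of the theorem. If $J<2$, then $X<8m$. As also $X\le\kappa/(64m)$, we get $X\le\sqrt\kappa$, and the first term suffices. So assume $J\ge2$.

Split $\{1,\dots,T\}$ into $J$ consecutive blocks of length $m$. Let $\bar x\in\mathbb R^J$ be the vector of block averages of the $x_j$. With $\varphi$ from Lemma 6 for $p=\lceil\nu\rceil$, define
$$f(x)=\Phi(x)+q(x)+\frac\mu2\|x\|^2,\qquad\Phi(x)=\frac\delta4\,\varphi\Big(\frac{4G\bar x}\delta\Big).$$
Then
$$G\max_i\bar x_i\le\Phi(x)\le G\max_i\bar x_i+\delta/4.\tag{7.1}$$

The map $x\mapsto4G\bar x/\delta$ has norm $\omega=\sqrt{L/\delta}/(2m)$. Thus $\|D^k\Phi\|\le C_p\delta\omega^k/4$ for $k\le p+1$. Interpolating between $k=p$ and $k=p+1$, the Hölder constant of $D^pf$ is at most $C_p\delta\omega^{1+\nu}$. Moreover,
$$\omega\le\frac{\sqrt{\Lambda/\delta}}{2K_\nu}\le\frac{(M/\delta)^{1/(1+\nu)}}{2K_\nu}.$$
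For $K_\nu$ large, we therefore have $f\in\mathcal F^\nu_M$ and $\|\nabla^2\Phi\|\le L/2$. The latter gives $f\in S^{1,1}_{\mu,L}$.

*The oracle.* Given $y$, let $i$ be the first block maximizing $\bar y_i$. All blocks lying beyond $k(y)$ have average zero, so block $i$ starts at an index $j_0\le k(y)+m$. Put $j=\min\{j_0,k(y)+1\}$. Then block $i$ is contained in $[j,j+2m]$. The oracle returns
$$\tilde f(y)=G\bar y_i+q(y)+\tfrac\mu2\|y\|^2-\tfrac\delta4,\qquad g(y)=Gu_j+\nabla q(y)+\mu y.$$
This answer depends only on $y$ and $u_1,\dots,u_{k(y)+1}$.

Let us check (1.2). For $x=y+h$,
$$f(x)-\tilde f(y)-\langle g(y),h\rangle=W+q(h)+\tfrac\delta4+\tfrac\mu2\|h\|^2,\qquad W=\Phi(x)-G\bar y_i-Gh_j.$$
By (7.1) and the Cauchy–Schwarz inequality along the chain,
$$W\ge G(\bar h_i-h_j)\ge-G\sqrt{2m\cdot32q(h)/L}=-\sqrt{\delta q(h)}\ge-q(h)-\tfrac\delta4.$$
This proves the left inequality in (1.2). For the right one,
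$$W\le\tfrac\delta4+2G\|h\|\le\tfrac{3\delta}4+\tfrac{2G^2}\delta\|h\|^2\le\tfrac{3\delta}4+\tfrac L{32}\|h\|^2,$$
while $q(h)+\frac\mu2\|h\|^2\le\frac L4\|h\|^2$.

*The gap.* Since $J\ge2$, we have $X/6\le T\le X/4$. Hence $\Gamma:=G^2/(2\mu T)$ lies in $[2\epsilon,3\epsilon]$. By (7.1),
$$f(x)\ge\frac GT\sum_jx_j+\frac\mu2\|x\|^2\ge-\Gamma,$$
and $f(0)\le\delta/4$. So the initial gap is at most $4\epsilon\le\Delta$.

At $x=-\frac G{\mu T}\sum_ju_j$ the term $q$ vanishes, which gives $f^*\le-\Gamma+\delta/4<-\epsilon$. If $N\le T-m$, the last block of $\hat x$ has average zero, so $f(\hat x)\ge0$. An $\epsilon$-solution therefore requires $N>T-m\ge T/2\ge X/12$.

The larger of the two lower bounds is at least half their sum. □

*Proof of Theorem 1.* The upper bounds are Theorem 4. For the lower bound in (1.7), apply Theorem 7 with $\nu=2$ and $M=(\Lambda^3/\delta)^{1/2}$. By Section 2.1, its hard functions are $(\delta,\Lambda)$-quadratic. When $\Lambda=0$, only the quadratic construction is needed.

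For (1.8), use the same functions with strong convexity parameter $8\epsilon/R^2\le L/4$ and $\Delta=4\epsilon$. Their minimizers satisfy $\|x^*\|\le R$, and their oracles are also $(\delta,L,0)$-oracles. □

**Remark 4** Several questions remain open. For $\nu>3$, Theorem 7 holds, but we have no matching upper bound. The methods query points at distance $r/2$ from the iterates, so constrained problems are not covered. The lower bounds concern deterministic methods. Finally, the constant $C$ produced by our proof is very large, although Theorem 2 shows that accuracy $(1+\theta)\delta$ is reachable in the small-error limit.
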